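# A Sharp Threshold for Correctability of Directed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian network can be improved by stress testing each component in a Kullback–Leibler ball of radius $\eta$, correcting a component whose sensitivity index exceeds a tolerance, and testing again. Birmpa, Feng, Katsoulakis and Rey-Bellet proposed this loop. They showed that, for Gaussian networks and linear quantities of interest, a mean-zero correction of one noise term leaves the other indices unchanged. We determine how much of this guarantee survives for arbitrary networks and quantities of interest with range of length one. Suppose that all but $k$ components pass the initial test with margin $g$. As $k\eta\to0$, there is a sharp threshold at $g=\eta/\sqrt{\log(1/(k\eta))}$. Above it, the loop stops after at most $k\exp(\eta^2/g^2+O(\eta/g))$ corrections on every graph, and the leading term in the exponent is optimal. Below it, we construct arbitrarily large Gaussian networks in which at most $k$ components have nonzero initial index, yet every partially corrected model fails the test.

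## 1. Introduction

A Bayesian network $\{G,P\}$ consists of a directed acyclic graph $G$ on a finite vertex set $V$ and a distribution

$$P(dx)=\prod_{l\in V}P_l(dx_l\mid x_{\pi_l}).$$

Here $\pi_l$ is the set of parents of $l$, and $P_l$ is its conditional probability distribution (CPD). We write $\rho_l$ for the set of ancestors of $l$. State spaces are arbitrary standard Borel spaces. The network is used to predict the mean of a bounded quantity of interest (QoI) $f(X)$, normalized so that $|f|\le 1/2$.

Birmpa, Feng, Katsoulakis and Rey-Bellet [3] assign a misspecification level $\eta_l$ to each component. They measure its effect by the *model sensitivity index*

$$I_l(P)=\sup_Q\big\{\mathbb E_Q[f]-\mathbb E_P[f]\big\}.\tag{1.1}$$

The supremum is over networks obtained by replacing $P_l$ with a kernel $Q_l(\cdot\mid x_{\rho_l})$ such that $R(Q_l\|P_l)\le\eta_l$ for all $x_{\rho_l}$, where $R$ is the Kullback–Leibler (KL) divergence. This is the upper index evaluated in [3, Theorem 3.2], with new parents taken among the ancestors. Throughout, $\eta_l\le\eta$, where $0<\eta\le1$.

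**A. Correctability in Bayesian networks.** The strategy of [3, Section 4] ranks the indices, trusts the components whose index is at most a tolerance $\tau>0$, and corrects the others. A correction can push a trusted component over the tolerance, so the indices are then recomputed [3, Remark 5.2]. We ask how long this can continue.

A *correction* of $l$ is a CPD $\tilde P_l$ with the same parents such that $R(\tilde P_l\|P_l)\le\eta_l$ for all parent values. Let $P^S$ be the network in which the components in $S\subset V$ have been corrected. Corrected components are trusted from then on. A *correction sequence* is a sequence of distinct vertices $l_1,\dots,l_N$ with

$$I_{l_t}\big(P^{\{l_1,\dots,l_{t-1}\}}\big)>\tau,\qquad t=1,\dots,N.\tag{1.2}$$

This covers the rule that always corrects the largest index, as well as any other choice among the failing components.

Given a *margin* $g>0$, call $l$ a *seed* if $I_l(P)>\tau-g$. The seeds are known after the first stress test. For $k\ge1$, let $\mathcal N(k,g,\eta)$ be the supremum of $N$ in (1.2) over all networks, QoIs, corrections and tolerances with at most $k$ seeds. It is the best guarantee on the number of corrections that can be given in terms of $k$, $g$ and $\eta$.

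**B. Mathematical results.** Put

$$r=\frac\eta g,\qquad L=\log\frac1{k\eta}.$$

For fixed $\varepsilon\in(0,1)$ and $r,L\to\infty$, we prove in Theorem 5.1 that

$$\mathcal N(k,g,\eta)=\begin{cases}k\,e^{(1+o(1))r^2}, & r^2\le(1-\varepsilon)L,\\[2pt] \infty, & r^2\ge(1+\varepsilon)L.\end{cases}\tag{1.3}$$

**Cascades (lower bound).** Theorem 4.1 gives Gaussian networks that attain (1.3). All their non-seed indices are exactly zero, and each correction replaces a Gaussian noise term by another mean-zero noise term. Nevertheless, no proper subset of corrections passes the test. No other ranking or selection rule can therefore shorten the cascade.

**Guarantees (upper bound).** Theorem 3.1 gives the matching bound for every graph, all CPDs and every order of correction. It requires no bound on likelihood ratios.

A heuristic explains the logarithm. If $t$ earlier corrections raise an index by $g$, the pairwise interactions responsible must carry variance about $g^2/(4\eta^2t)$. The QoI has variance at most $1/4$, so summing over $t$ gives $\log(N/k)\lesssim r^2$. This accounting ends after about $1/\eta$ corrections, when the model can be far from the baseline. A cascade that gets that far need never stop.

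**C. Consequences for ranking and correctability.** For Gaussian networks and linear QoIs, mean-zero corrections of the noise do not change the other indices [3, Theorem 5.1(a)]. Our examples use the same class of networks and corrections, with a bounded nonlinear QoI. For $k=1$, the initial ranking attributes all sensitivity to one component, and yet every component must be corrected.

For general networks, Theorem 5.1(b) in the arXiv version of [3] asserts that a correction leaves the indices of topologically earlier vertices unchanged. This needs additional hypotheses; see Remark 2.5. Theorems 2.4 and 3.1 provide a substitute for bounded QoIs. They apply at tolerances far below the possible size of a single index, which is of order $\sqrt\eta$.

**D. Related work.** The closest work is [3], which builds on the chemical application in [8]. Network-independent bounds on the effect of changing parameters or CPDs were obtained by Chan and Darwiche [5] and by Wright and Smith [12]. Chan and Darwiche [6] use multilinearity and mixed second derivatives to treat changes in several CPDs, and that expansion is also our starting point. Interactions among uncertain parameters are studied through Sobol indices in [2]. To our knowledge, the length of the loop (1.2) has not been studied before.

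Repeatedly fixing an influential variable is the basis of regularity lemmas for Boolean functions; see Jones [10], following O'Donnell, Servedio, Tan and Wan. Those arguments average over the values assigned, whereas our corrections are small and worst-case. The picture of a seed that must cross many scales before growing freely comes from bootstrap percolation [1, 9].

Our second-moment estimates adapt the usual Fourier estimates on product spaces [11] to directed graphs. The sharp constant in the construction uses a Riesz product of nearly deterministic modulus, modeled on the parabolic martingale of Émery [7].

**E. Organization.** Section 2 bounds the movement of the indices, and Section 3 proves the upper bound. Section 4 constructs the cascades. Section 5 derives the threshold, and Section 6 concludes. Three lemmas are proved in Appendix A.

## 2. Model Sensitivity Indices under successive corrections

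In this section we show that, during the first $1/\eta$ corrections, changes in the indices are governed by pairs of components.

**Notation.** The letter $C$ denotes an absolute constant that may change from line to line. We write $\mathbb E=\mathbb E_P$, and $\mathbb E_l$ for integration of $x_l$ against $P_l(\cdot\mid x_{\pi_l})$.

A *score* at $l$ is a function $z(x_l,x_{\rho_l})$ with $\mathbb E_l z=0$. Scores at distinct vertices are martingale differences in any topological order. A score is *admissible* if $1+z\ge0$ and $\mathbb E_l[(1+z)\log(1+z)]\le\eta_l$.

Fix $M\le1/\eta$ distinct vertices and name them $1,\dots,M$ in their order of correction. This order need not be topological. Put

$$\kappa=M\eta,\qquad b_s=\frac{d\tilde P_s}{dP_s}-1,\qquad D_t=\prod_{s<t}(1+b_s).$$

Each $b_s$ is admissible, and $D_t$ is the density of $P^{\{1,\dots,t-1\}}$ with respect to $P$. With suprema taken over admissible scores $h_t$ at $t$,

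$$I_t(P)=\sup_{h_t}\mathbb E[fh_t],\qquad I_t\big(P^{\{1,\dots,t-1\}}\big)=\sup_{h_t}\mathbb E[fh_tD_t].\tag{2.1}$$

The first lemma handles the heavy tails allowed by a KL constraint.

**Lemma 2.1.** *Let $0<a\le1/4$. Every admissible score $z$ at $l$ is a sum of scores $z'+z''$ with*

$$|z'|\le2a,\qquad \mathbb E_l[(z')^2]\le2(1+a)\eta_l,\qquad z''=\frac{5\eta}a\,(q^+-q^-),$$

*where $q^\pm(x_l,x_{\rho_l})\ge0$ and $\mathbb E_lq^\pm=1$.*

**Lemma 2.2.** *In any Bayesian network, let $h_u,b_u$ be bounded scores at the vertices $u$ of a set $U$, with $\mathbb E_uh_u^2\le v$ and $\mathbb E_ub_u^2\le v$. Write $b_J=\prod_{u\in J}b_u$ for $J\subset U$. For real coefficients and every integer $d\ge0$,*

$$\mathbb E\Big(\sum_Jc_Jb_J\Big)^2\le\sum_Jv^{|J|}c_J^2,\qquad 
\mathbb E\Big(\sum_{|J|=d,\ t\notin J}c_{t,J}h_tb_J\Big)^2\le(d+1)v^{d+1}\sum c_{t,J}^2 .$$

In the rest of Sections 2 and 3, primes refer to Lemma 2.1, and $v=2(1+a)\eta$.

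**Lemma 2.3.** *Let $h_1,\dots,h_M$ be admissible scores and let $w_1,\dots,w_M\ge0$. Set*

$$W^2=\sum_t(t-1)w_t^2,\qquad Z=\sum_{s<t}w_t\,h_t'\,b_s' .$$

*Then*

$$\Big|\sum_tw_t\,\mathbb E[fh_t(D_t-1)]-\mathbb E[fZ]\Big|\le C\eta W\,\frac{\sqrt\kappa}a .$$

These lemmas control the new errors that corrections create.

**Theorem 2.4.** *Let $\Delta_t$ be the positive part of $I_t(P^{\{1,\dots,t-1\}})-I_t(P)$.*

*(a)* **Increase of the indices.**

$$\Big(\sum_{t=2}^M\frac{\Delta_t^2}{t-1}\Big)^{1/2}\le\big(\sqrt2+C\kappa^{1/4}\big)\eta .$$

*(b)* **Size of the indices.**

$$\sum_{t=1}^MI_t\big(P^{\{1,\dots,t-1\}}\big)\le C\sqrt{\eta M}.$$

*Proof.* (a) Take $a=\kappa^{1/4}/4$, $w_1=0$, and $w_t=\Delta_t/(t-1)$ for $t\ge2$. Lemma 2.2 gives

$$\mathbb E[fZ]\le\tfrac12\|Z\|_2\le\sqrt2(1+a)\eta W.$$

Apply Lemma 2.3, use $\mathbb E[fh_t]\le I_t(P)$, and take the supremum over each $h_t$. This yields

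$$W^2=\sum_tw_t\Delta_t\le(\sqrt2+C\kappa^{1/4})\eta W,$$

which is (a).

(b) With $a=1/4$, Lemmas 2.1 and 2.2 give $\sum_t\mathbb E[fh_t]\le\frac12\sqrt{vM}+20\eta M$. The same bound therefore holds for $\sum_tI_t(P)$. By (a) and Cauchy–Schwarz, $\sum_t\Delta_t\le C\eta M$. Finally, $\eta M\le\sqrt{\eta M}$. ∎

*Remark 2.5.* A correction can change an upstream index. Let $X_1$ be a fair sign, let $X_2$ be a sign with $\mathbb E[X_2\mid X_1]=\beta X_1$, and put $X_3=X_2$ and $f=X_3/2$. Then $I_1(P)$ is proportional to $|\beta|$, a parameter of the CPD of $X_2$. This is a counterexample to [3, Theorem 5.1(b)] as stated in the arXiv version.

## 3. Mathematical analysis of correctability

We now bound the length of a correction sequence. The factor $\sqrt2$ in Theorem 2.4 comes from pairs in which one vertex is an ancestor of the other. To obtain the sharp exponent, we show that these pairs are negligible when both vertices pass the initial test.

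**Theorem 3.1.** *Consider a correction sequence of length $N$ in any Bayesian network.*

*(a)* **Few seeds.** *If there are at most $k$ seeds for the margin $g$, and $r=\eta/g$, then*

$$\min\{N,\lfloor1/\eta\rfloor\}\le k\,e^{r^2+Cr}.$$

*(b)* **Large tolerance.** *There is an absolute constant $C_0$ such that $N\le C_0\eta/\tau^2$ whenever $\tau\ge C_0\eta$, whatever the number of seeds.*

*Proof.* Name the vertices of the sequence $1,\dots,N$, and put $M_0=\min\{N,\lfloor1/\eta\rfloor\}$. Theorem 2.4(b) gives

$$\tau^2M_0\le C\eta.\tag{3.1}$$

If $\tau\ge C_0\eta$ with $C_0$ large, this forces $M_0<\lfloor1/\eta\rfloor$, so $N=M_0$ and (b) follows. We prove (a) in four steps.

**Step 1: Choice of parameters.** Vertex $1$ is a seed, and every non-seed $t$ has $\Delta_t>g$. Theorem 2.4(a) therefore gives

$$\log\frac{M_0}k\le\sum_{t=k+1}^{M_0}\frac1{t-1}\le Cr^2.\tag{3.2}$$

This proves (a) for $r$ below any fixed constant, so we may assume that $r$ is large. We may also assume $M_0\ge10ke^r$. Put

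$$M=\lfloor e^{-r}M_0\rfloor,\qquad\kappa=M\eta,\qquad a=\sqrt\kappa\,e^{r/6},\qquad\theta=\sqrt\kappa\,e^{r/3}.$$

Since $\kappa\le e^{-r}$, and by (3.1),

$$\kappa\le a^2,\qquad a\le e^{-r/3},\qquad\frac{\sqrt\kappa}a=\frac a\theta=e^{-r/6},\qquad\theta\tau\le C\eta e^{-r/6}.\tag{3.3}$$

For $t\le M$, let $w_t=1/t$ if $t>k$ and $t$ is not a seed, and let $w_t=0$ otherwise. Put $H=\sum_tw_t$ and $\omega_t=1/\max\{t,k\}$. Then

$$W^2\le H,\qquad H\ge\log\frac M{3k}\ge1,\qquad\sum_{t\le M}\omega_t\le H+2\le3H .$$

Choose admissible scores with $\mathbb E[fh_tD_t]>\tau$. A non-seed has $\mathbb E[fh_t]\le\tau-g$, so Lemma 2.3 gives

$$gH\le\mathbb E[fZ]+C\eta e^{-r/6}\sqrt H.\tag{3.4}$$

Call two vertices *comparable* if one is an ancestor of the other. Split $Z=Z_0+Z_1+Z_2$. The part $Z_0$ contains the terms in which $s$ is a seed. Among the remaining terms, $Z_1$ contains the incomparable pairs and $Z_2$ the comparable ones. By Lemma 2.2,

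$$\|Z_0\|_2^2\le2v^2k\sum_{t>k}t^{-2}\le2v^2,\qquad\text{so}\qquad\mathbb E[fZ_0]\le C\eta.\tag{3.5}$$

**Step 2: Incomparable pairs.** The terms of $Z_1$ are orthogonal. To see this, take two distinct incomparable pairs. Among the vertices belonging to exactly one of them, let $u$ be the last in a topological order.

A vertex common to both pairs is paired with $u$, so it is incomparable with $u$. Hence no other vertex of either pair is a descendant of $u$. In the product of the two terms, the other three factors depend only on non-descendants of $u$. Conditioning on the non-descendants shows that the product has mean zero.

Each term has second moment at most $v^2w_t^2$. Thus $\|Z_1\|_2\le vW$, and

$$\mathbb E[fZ_1]\le(1+a)\eta\sqrt H.\tag{3.6}$$

**Step 3: Comparable pairs.** Group these pairs by their descendant $u$. With all sums restricted to non-seeds in $\{1,\dots,M\}$,

$$Z_2=\sum_u\omega_u\,(h_u'S_u+b_u'T_u),\qquad 
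S_u=\frac{w_u}{\omega_u}\sum_{s<u,\ s\in\rho_u}b_s',\qquad 
T_u=\sum_{t>u,\ t\in\rho_u}\frac{w_t}{\omega_u}h_t' .$$

Let $(z_u,Y_u)$ denote either the family $(h'_u,S_u)$ or the family $(b'_u,T_u)$. The variable $Y_u$ is a function of $X_{\rho_u}$. Its coefficients lie in $[0,1]$, and their squares sum to at most $1/\omega_u$.

We use the Burkholder–Rosenthal inequality [4, Theorem 21.1]: martingale differences $d_i$ satisfy

$$\mathbb E\Big(\sum_id_i\Big)^4\le C\,\mathbb E\Big(\sum_i\mathbb E[d_i^2\mid\mathcal F_{i-1}]\Big)^2+C\sum_i\mathbb Ed_i^4 .$$

Since $\eta/\omega_u\le\kappa\le a^2$, it gives

$$\mathbb EY_u^4\le Ca^2\eta/\omega_u.\tag{3.7}$$

Put $\varphi_u=\mathbb E[fz_u\mid X_{\rho_u}]$. The score $\frac12\operatorname{sign}(\varphi_u)z_u$ is bounded by $1/4$ and has conditional second moment at most $\eta_u$. It is admissible, because KL divergence is at most $\chi^2$ divergence. As $u$ is not a seed,

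$$\mathbb E|\varphi_u|\le2I_u(P)\le2\tau.\tag{3.8}$$

The scores $\varphi_uz_u$ are orthogonal, so

$$\sum_u\mathbb E\varphi_u^2=\mathbb E\Big[f\sum_u\varphi_uz_u\Big]\le\frac12\Big(v\sum_u\mathbb E\varphi_u^2\Big)^{1/2}.$$

Hence $\sum_u\mathbb E\varphi_u^2\le v/4$. Now use $\mathbb E[fz_uY_u]=\mathbb E[\varphi_uY_u]$ and $|y|\le\theta+y^2/\theta$. By (3.7), (3.8) and Cauchy–Schwarz,

$$\sum_u\omega_u\mathbb E[fz_uY_u]
\le6\theta\tau H+\frac1\theta\Big(\sum_u\mathbb E\varphi_u^2\Big)^{1/2}\Big(\sum_u\omega_u^2\,\mathbb EY_u^4\Big)^{1/2}
\le6\theta\tau H+C\frac a\theta\eta\sqrt H .$$

Adding the two families and using (3.3), we obtain

$$\mathbb E[fZ_2]\le C\eta e^{-r/6}H.\tag{3.9}$$

**Step 4: Conclusion.** Combining (3.4), (3.5), (3.6) and (3.9) gives

$$H/r\le\sqrt H+C+Ce^{-r/6}H .$$

For large $r$, the last term is at most $H/r^2$. If $\sqrt H\ge r$, dividing by $\sqrt H$ gives $\sqrt H\,(r-1)/r^2\le1+C/r$. So in all cases $\sqrt H\le r+C$. Therefore

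$$M_0\le2e^rM\le6ke^{r+H}\le ke^{r^2+Cr}.\qquad∎$$

## 4. Correction cascades in Gaussian Bayesian networks

The next theorem shows that neither the leading exponent in Theorem 3.1(a) nor the cutoff near $1/\eta$ can be substantially improved.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$ there is $r_0$ with the following property. Suppose that $r=\eta/\tau\ge r_0$ and $L=\log(1/(k\eta))\ge r_0$. Then there are a Gaussian Bayesian network*

$$X_l=\sum_{u\in\pi_l}X_u+\xi_l,\qquad\xi_l\ \text{independent standard normal},\tag{4.1}$$

*a QoI with $|f|\le1/2$, and corrections at levels $\eta_l=\eta$, for which (a)–(d) hold. Each correction replaces the law of $\xi_l$ by another mean-zero law.*

*(a)* **Few sensitive components.** *We have $I_l(P)=0$ for all but at most $k$ vertices.*

*(b)* **No partial correction passes.** *For every $S\ne V$, some $l\notin S$ has $I_l(P^S)>\tau$.*

*(c)* **Unchanged prediction.** *For every $S$, we have $\mathbb E_{P^S}[f]=\mathbb E_P[f]$.*

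*(d)* **Size.** *We have $|V|\ge ke^{(1-\varepsilon)r^2}$. If $r^2\ge(1+\varepsilon)L$, then $|V|$ can be taken arbitrarily large.*

The network is divided into layers of geometrically increasing size, followed by a tail. The QoI has three parts. The first spreads the cascade within each layer and uses almost the whole range of $f$. The second passes it from one layer to the next. The third sustains it along the tail.

### 4.1. Construction of the Bayesian network and the QoI

Replacing an even $k$ by $k-1$ changes $L$ and $\log k$ by at most $\log2$. After decreasing $\varepsilon$, we may therefore assume that $k$ is odd.

Put $\delta=\varepsilon/100$ and fix an odd integer $K$ with $\log K\ge3000\,\delta^{-3}$. Then

$$\Gamma:=\sum_{i=1}^{K-1}\frac1i\le(1+\delta)\log K .$$

The number of layers $m$, chosen at the end of the proof, will be large and satisfy

$$kK^m\eta\le m^{-3/4}.\tag{4.2}$$

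Let $m_*$ be the largest integer satisfying (4.2).

**Notation.** In this section, $o(\cdot)$ and $O(\cdot)$ refer to $m\to\infty$ with $\delta$ and $K$ fixed. They are uniform in $k$, $\eta$, the corrected set $S$, and the vertex or layer concerned.

**(1) [Graph]** Layer $j\in\{1,\dots,m\}$ consists of $K$ groups $V_{j,1},\dots,V_{j,K}$, each of size $n_j=kK^{j-1}$. The vertices of $V_{j,1}$ are called *starters* and have no parents. Every other vertex of layer $j$ has all vertices of earlier layers as parents.

If $m=m_*$, we may add any number of isolated *tail* vertices. Order the vertices by layer, then by group, then arbitrarily, with the tail last. The baseline is (4.1).

**(2) [Labels]** Each vertex has a finite-valued label, which is a function of $|\xi_l|$. Any prescribed law of the label is obtained by partitioning $[0,\infty)$. Since $\xi_l=X_l-\sum_{u\in\pi_l}X_u$, the labels are functions of $X$.

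For $l\in V_{j,i}$, the label has four independent coordinates: two fair signs $U_l,U'_l$ and two bits $A_l,B_l$. The bits have means $p_j$ and $q_{j,i}$ respectively, where

$$p_j=\frac1{n_j\sqrt m},\qquad q_{j,1}=0,\qquad q_{j,i}=\frac{\sqrt m}{4\Gamma\,(j+\delta m)(i-1)^2\,n_j}\quad(i\ge2).$$

A tail vertex has a label $T_l\in\{-1,0,1\}$. Each nonzero value has probability $\gamma/2$, where $\gamma=1-e^{-\eta}$.

**(3) [Corrections]** We change the law of a label by multiplying the density of $\xi_l$ by the likelihood ratio of the label. The new noise is symmetric with mean zero, and its KL divergence equals that of the label.

Let $d(p)=\sqrt{2(1-2\delta)\eta p}$. Suppose that $p=p_j$, or that $p=q_{j,i}$ with $i\ge2$. Then $n_jp$ has exact order $m^{-1/2}$, so (4.2) gives $d(p)=o(p)$. By Taylor expansion, for large $m$,

$$R\big(\mathrm{Ber}(p\pm d(p))\,\big\|\,\mathrm{Ber}(p)\big)=(1+o(1))\frac{d(p)^2}{2p}\le(1-\delta)\eta.\tag{4.3}$$

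Giving a fair sign the mean $\mu$ costs at most $\mu^2$ in KL divergence.

The correction of a vertex in layer $j$ gives $A_l$ the mean $p_j+d(p_j)$ and gives $U_l$ the mean $\sqrt{\delta\eta}$. The four coordinates remain independent, and the laws of $B_l$ and $U'_l$ are unchanged. The total divergence is at most $\eta$.

The correction of a tail vertex conditions on $T_l=0$. Its divergence is $-\log(1-\gamma)=\eta$.

**(4) [QoI]** For $i\ge2$, define

$$A_{j,i}=\max\{A_l:l\in V_{j,1}\cup\dots\cup V_{j,i-1}\},\qquad B_{j,i}=\max\{B_l:l\in V_{j,i}\}.$$

A bar denotes centering under the baseline $P$. Put

$$Y_j=\sum_{i=2}^K\bar A_{j,i}\,\bar B_{j,i}\prod_{2\le i'<i}(1-B_{j,i'}).\tag{4.4}$$

Starting from $F_0=\sqrt{\delta/(1+2\delta)}$, define

$$\sigma_j=-2F_{j-1}\mathbf 1\{|F_{j-1}|\le1\},\qquad F_j=F_{j-1}+\sigma_jY_j .$$

Thus $F_j=F_0\prod_{u\le j}(1-2Y_u)$ up to its first exit from $[-1,1]$, after which it is constant.

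Let $\Phi_j$ be the majority of the signs $U_l$ in layer $j$, with $\Phi_0=1$. Let $\Psi_j$ be the majority of the signs $U'_l$ in $V_{j,1}$. Both sets have odd size. Let $T$ be the first nonzero tail label, with $T=0$ if there is none. Finally, set

$$f_1=F_m,\qquad f_2=\sin\Big(\frac1{\sqrt m}\sum_{j=1}^m\Phi_{j-1}\Psi_j\Big),\qquad f_3=\Phi_mT,$$

$$f=\frac{f_1+\delta f_2+\delta f_3}{2(1+3\delta)}.\tag{4.5}$$

The factors $1-2Y_j$ are always close to $\pm1$. This allows $f_1$ to have nearly the largest variance compatible with its range.

**Lemma 4.2.** *Under every $P^S$, the variables $Y_j$ are independent and centered. For large $m$ we have $|f|\le1/2$ everywhere, and*

$$\mathbb E_{P^S}|\sigma_j|\ge(2-o(1))\sqrt{\frac{j+\delta m}{(1+2\delta)m}}.\tag{4.6}$$

*Proof.* Different layers use independent labels. Corrections do not affect the $B$-bits, so the terms of (4.4) are martingale differences conditionally on the $A$-bits. Hence $\mathbb E_{P^S}Y_j=0$. Since $d(p_j)=o(p_j)$, orthogonality also gives

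$$\mathbb E_{P^S}Y_j^2=(1+o(1))\sum_{i=2}^K(i-1)n_jp_j\cdot n_jq_{j,i}=\frac{1+o(1)}{4(j+\delta m)}.$$

Consider the first $i$ with $B_{j,i}=1$, if there is one. Its term in (4.4) is $A_{j,i}+O(m^{-1/2})$, and every other term is $O(m^{-1/2})$. So $Y_j$ is always within $O(m^{-1/2})$ of $\{0,1\}$. This gives $|F_m|\le1+O(m^{-1/2})\le1+\delta$, and hence $|f|\le1/2$.

With probability $1-O(m^{-1/2})$, all bits in layer $j$ vanish, and then $Y_j=O(1/m)$. The independent variables $\Xi_j=(1-2Y_j)^2-1$ therefore satisfy

$$|\Xi_j|=O(m^{-1/2}),\qquad\mathbb E_{P^S}\Xi_j=\frac{1+o(1)}{j+\delta m},\qquad\mathbb E_{P^S}\Xi_j^2=O(m^{-3/2}).$$

Write $\log(1+\Xi_j)=\Xi_j+O(\Xi_j^2)$. Apply Kolmogorov's maximal inequality to the centered sums and Markov's inequality to $\sum_j\Xi_j^2$. With probability $1-o(1)$, simultaneously for $0\le j\le m$,

$$F_0^2\prod_{u\le j}(1+\Xi_u)=(1+o(1))\frac{j+\delta m}{(1+2\delta)m}<1 .$$

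On this event the product is never stopped, and (4.6) follows. ∎

### 4.2. Model sensitivity, stress tests and ranking

*Proof of Theorem 4.1.*

**Step 1: The prediction.** Under every $P^S$, the sequence $(F_j)$ is a martingale. The products $\Phi_{j-1}\Psi_j$ are independent fair signs. The variable $T$ is symmetric and independent of $\Phi_m$. So the means of $f_1,f_2,f_3$ are always $F_0,0,0$, which proves (c).

**Step 2: The baseline indices.** Let $l\notin V_{1,1}$. By (2.1), it suffices to show that $\mathbb E[f\mid\xi_{\rho_l},\xi_l]$ does not depend on $\xi_l$.

If $l$ is in the tail, only $f_3$ involves $\xi_l$. Its factor $\Phi_m$ is centered and independent of the tail, so the claim holds.

Now let $l\in V_{j,i}$. The conditional mean of $f_3$ is zero because of the factor $T$.

For $f_1$, each term of (4.4) with index $i'\ne i$ contains the centered factor $\bar B_{j,i'}$. The term with index $i$, if present, contains the centered factor $\bar A_{j,i}$. In both cases, that factor is independent of $\xi_l$ and the other factors of the term taken together. Thus $\mathbb E[Y_j\mid\xi_l]=0$. The conditional mean of $f_1$ is therefore $F_{j-1}$ if $i\ge2$, and $F_0$ if $i=1$.

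In $f_2$, the noise $\xi_l$ can enter only two products. It enters $\Phi_j\Psi_{j+1}$ if $j<m$. If $l$ is a starter, so that $j\ge2$, it also enters $\Phi_{j-1}\Psi_j$. In these respective cases, $\Psi_{j+1}$ and $\Phi_{j-1}$ are fair signs independent of $(\xi_{\rho_l},\xi_l)$ and the other majorities. For the second case, recall that a starter has no ancestors. The $m$ products are therefore conditionally independent fair signs, and the conditional mean of $f_2$ is zero.

This proves (a), since $|V_{1,1}|=k$.

For (b), let $l$ be the first vertex outside $S$. In the next three steps we show that

$$I_l(P^S)>\frac{(1-7\delta)\,\eta}{\sqrt{m\log K}}.\tag{4.7}$$

**Step 3: Vertices inside a layer.** Let $l\in V_{j,i}$ with $i\ge2$. The variable $\sigma_j$ is a function of the parents of $l$. Change the conditional mean of $B_l$ to

$$q_{j,i}+\operatorname{sign}(\sigma_j)\,d(q_{j,i}).$$

This perturbation is admissible by (4.3), and it does not affect $f_2$ or $f_3$. Every increment $\sigma_{j'}Y_{j'}$ with $j'\ne j$ remains centered. So does every term of $Y_j$ other than the $i$-th, conditionally on the earlier layers.

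The three factors of the $i$-th term are conditionally independent. Since all earlier groups have been corrected, their conditional means are

$$(1+o(1))(i-1)n_j\,d(p_j),\qquad(1+o(1))\operatorname{sign}(\sigma_j)\,d(q_{j,i}),\qquad1+o(1).$$

By the definitions of $p_j$ and $q_{j,i}$,

$$(i-1)n_j\,d(p_j)\,d(q_{j,i})=\frac{(1-2\delta)\eta}{\sqrt{\Gamma(j+\delta m)}} .$$

Using (4.5) and (4.6), the mean of $f$ increases by at least

$$(1-o(1))\frac{(1-2\delta)\,\eta}{(1+3\delta)\sqrt{(1+2\delta)\Gamma m}} .$$

As $\Gamma\le(1+\delta)\log K$, this proves (4.7) for large $m$.

**Step 4: Starters.** Consider the majority of $n=2s+1$ independent signs with common mean $\mu\in[0,n^{-1/2}]$. The derivative of its expectation with respect to the mean of one sign is

$$\binom{2s}{s}4^{-s}(1-\mu^2)^s\ge\frac1{3\sqrt n}.\tag{4.8}$$

Summing over the signs and integrating in $\mu$ shows that the majority has mean at least $\mu\sqrt n/3$. By (4.2), whenever layer $j-1$ is fully corrected,

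$$\mathbb E_{P^S}\Phi_{j-1}\ge\tfrac13\sqrt{\delta\eta\,n_j},\qquad1\le j\le m+1.\tag{4.9}$$

Here $n_{m+1}=kK^m$, and the case $j=1$ holds because $\Phi_0=1$.

Let $l\in V_{j,1}$, and give $U'_l$ the mean $\sqrt\eta$. This perturbation is admissible and affects only $f_2$. By (4.8), the mean of $\Psi_j$ becomes at least $\frac13\sqrt{\eta/n_j}$. The other products in $f_2$ remain independent fair signs. For large $m$, the mean of $f_2$ therefore becomes at least

$$\frac{\sqrt\delta\,\eta}9\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\ge\frac{\sqrt\delta\,\eta}{18\sqrt m}.$$

The coefficient of $f_2$ in $f$ is at least $\delta/3$. So $I_l(P^S)\ge\delta^{3/2}\eta/(54\sqrt m)$, and (4.7) follows from the choice of $K$.

**Step 5: The tail.** Let $l$ be a tail vertex, so that $m=m_*$. Move the probability $\gamma/2$ from $T_l=-1$ to $T_l=1$. The divergence is $\gamma\log2\le\eta$, and only $f_3$ is affected.

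All earlier tail labels vanish and all later ones are symmetric, so the mean of $T$ becomes $\gamma\ge\eta/2$. Maximality of $m_*$ gives $kK^m\eta>(m+1)^{-3/4}/K$. By (4.9),

$$I_l(P^S)\ge\frac{\delta^{3/2}}{18\sqrt K}\,\frac{\eta}{(m+1)^{3/8}} .$$

Since $3/8<1/2$, this gives (4.7) for large $m$, whatever the length of the tail.

**Step 6: Choice of $m$.** Condition (4.2) reads $m\log K+\frac34\log m\le L$. Hence $m_*\log K\le L$ and $m_*\log K=L-O(\log L)$. Take

$$m=\min\Big\{m_*,\ \Big\lfloor\frac{(1-7\delta)^2r^2}{\log K}\Big\rfloor\Big\}.$$

This is as large as we need once $r_0$ is large. The right side of (4.7) is then at least $\eta/r=\tau$, which proves (b).

If $r^2\ge(1+\varepsilon)L$, then $m=m_*$, because $(1-7\delta)^2(1+\varepsilon)\ge1$. A tail of any length is then allowed.

Otherwise $(1-\varepsilon)r^2\le(1-\varepsilon^2)L$. For large $r_0$, both entries of the minimum are then at least $(1-\varepsilon)r^2/\log K$. Since $|V|\ge kK^m$, this proves (d). ∎

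*Remark 4.3.* The sensitivity indices in [3] are stated for a QoI depending on one vertex. To put the example in that form, append a deterministic vertex with value $f(X)$. Its KL ball is a singleton, so its index is zero, and the other indices are unchanged.

## 5. The threshold for correctability

We now combine the two bounds.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $r_0$ such that the following hold whenever $r=\eta/g\ge r_0$ and $L=\log(1/(k\eta))\ge r_0$.*

*(a)* **Bounded cascades.** *If $r^2\le(1-\varepsilon)L$, then*

$$ke^{(1-\varepsilon)r^2}\le\mathcal N(k,g,\eta)\le ke^{(1+\varepsilon)r^2}.$$

*(b)* **Unbounded cascades.** *If $r^2\ge(1+\varepsilon)L$, then $\mathcal N(k,g,\eta)=\infty$.*

*Consequently, as $k\eta\to0$,*

$$\inf\{g:\mathcal N(k,g,\eta)<\infty\}=(1+o(1))\,\frac{\eta}{\sqrt{\log(1/(k\eta))}}.$$

*Proof.* Apply Theorem 4.1 with $\tau=g$. The network has at most $k$ seeds and admits a correction sequence containing every vertex. This proves (b) and the lower bound in (a).

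In case (a), for large $r_0$,

$$ke^{r^2+Cr}\le ke^{(1+\varepsilon)r^2}\le e^{-\varepsilon^2L}/\eta<\lfloor1/\eta\rfloor .$$

So the minimum in Theorem 3.1(a) equals $N$, which gives the upper bound. The last assertion follows because $\mathcal N$ is non-increasing in $g$. ∎

*Remark 5.2.* A second index in [3] keeps the parents of $l$ fixed. In our examples every ancestor is a parent, so Theorem 4.1 holds for that index too. The proof of Theorem 2.4 also applies, with the scores $h_t$ restricted accordingly. Using it as in (3.2), with $M=\lfloor1/(\eta L)\rfloor$, places the critical margin for that index between $(1-o(1))\eta/\sqrt L$ and $(\sqrt2+o(1))\eta/\sqrt L$.

## 6. Conclusions

For bounded QoIs, one initial stress test bounds the total number of corrections, independently of the graph, when the margin is above the threshold $\eta/\sqrt{\log(1/(k\eta))}$. Below the threshold no such bound exists. A single sensitive component can then force the correction of an arbitrarily large Gaussian network, even though none of the corrections changes the prediction.

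These are worst-case results. The extremal QoI is designed for the purpose, and we have not optimized $r_0$. Two questions remain open: the exact constant for the fixed-parent index of Remark 5.2, and the threshold for unbounded QoIs under smoothness assumptions.

## Appendix A. Proofs of the lemmas of Section 2

### A.1. Proof of Lemma 2.1

Let $\psi(y)=(1+y)\log(1+y)-y$, so that $\psi\ge0$ and $\mathbb E_l\psi(z)\le\eta_l$. We have $\psi(0)=\psi'(0)=0$ and $\psi''(y)=1/(1+y)$. By Taylor's theorem and convexity,

$$\psi(y)\ge\frac{y^2}{2(1+a)}\quad(|y|\le a),\qquad\psi(y)\ge\frac{a|y|}{2(1+a)}\quad(|y|>a).$$

Set

$$z'=z\mathbf 1_{\{|z|\le a\}}-\mathbb E_l\big[z\mathbf 1_{\{|z|\le a\}}\big],\qquad z''=z-z'.$$

The bounds on $z'$ follow from its definition and the first inequality. The second inequality gives

$$\mathbb E_l|z''|\le2\,\mathbb E_l\big[|z|\mathbf 1_{\{|z|>a\}}\big]\le\lambda:=5\eta/a .$$

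The positive and negative parts $z''_\pm$ have equal conditional means. So we may take $q^\pm=1+(z''_\pm-\mathbb E_lz''_\pm)/\lambda$. ∎

### A.2. Proof of Lemma 2.2

Rescale so that $v=1$, and induct on $|U|$. Let $u$ be the last vertex of $U$ in a topological order. Below, $A,B,D$ are polynomials in the scores at the other vertices, and $[A]$ is the Euclidean norm of the coefficients of $A$.

A polynomial of the first kind has the form $A+b_uB$. Conditioning on the variables preceding $u$ gives

$$\mathbb E(A+b_uB)^2\le\mathbb EA^2+\mathbb EB^2\le[A]^2+[B]^2 .$$

A polynomial of the second kind has the form $A+h_uB+b_uD$. Here $B$ is of the first kind. The polynomials $A$ and $D$ are of the second kind, with parameters $d$ and $d-1$ respectively, and $D=0$ if $d=0$. The term $A$ is orthogonal to the rest. By the triangle inequality and induction, the second moment is at most

$$(d+1)[A]^2+\big([B]+\sqrt d\,[D]\big)^2\le(d+1)\big([A]^2+[B]^2+[D]^2\big).\qquad∎$$

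### A.3. Proof of Lemma 2.3

Put $D'_t=\prod_{s<t}(1+b'_s)$ and $\lambda=5\eta/a$. Note that $vM\le3\kappa\le3$. We have

$$h_t(D_t-1)-h'_t\sum_{s<t}b'_s
=h''_t(D_t-1)+h'_t(D_t-D'_t)+h'_t\Big(D'_t-1-\sum_{s<t}b'_s\Big).$$

Multiply by $w_tf$, sum over $t$, and take expectations. We bound the three resulting terms separately.

*First term.* Write $h''_t=\lambda(q^+-q^-)$. For either sign, $q^\pm D_t$ and $q^\pm$ are densities of networks that differ only in the CPDs at $1,\dots,t-1$. By the KL chain rule, their divergence is at most $(t-1)\eta$. By Pinsker's inequality and Cauchy–Schwarz, the first term has absolute value at most

$$2\lambda\sum_tw_t\sqrt{(t-1)\eta/2}\le C\lambda\sqrt\kappa\,W .$$

*Second term.* Telescoping gives

$$\sum_tw_th'_t(D_t-D'_t)=\sum_sD_s\,b''_s\,\Theta_s,\qquad\Theta_s=\sum_{t>s}w_th'_t\prod_{s<u<t}(1+b'_u).$$

Write $b''_s=\lambda(q^+-q^-)$. The two networks with densities $D_sq^\pm$ retain the baseline CPDs at $s+1,\dots,M$, so Lemma 2.2 applies to $\Theta_s$ in both. Expanding by degree, its $L^2$ norm in either network is at most

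$$\sum_{d\ge0}\Big(\frac{(d+1)v^{d+1}M^d}{d!}\sum_{t>s}w_t^2\Big)^{1/2}\le C\Big(\eta\sum_{t>s}w_t^2\Big)^{1/2}.$$

Since $\sum_s\sum_{t>s}w_t^2=W^2$, Cauchy–Schwarz bounds the second term by $C\lambda\sqrt\kappa\,W$.

*Third term.* This term contains the monomials of degree $d\ge2$ in the scores $b'_s$. Use Lemma 2.2 and $\binom{t-1}d\le(t-1)M^{d-1}/d!$. Its absolute value is at most

$$W\sum_{d\ge2}\Big(\frac{(d+1)v^{d+1}M^{d-1}}{d!}\Big)^{1/2}\le C\eta\sqrt\kappa\,W .$$

Adding the three bounds proves the lemma. ∎
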